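# Spectral faithfulness and exact reconstruction of dynamic networks with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of a network of linear dynamic systems from the power spectral density of some of its nodes. The graph and the number of hidden nodes are unknown, feedback and algebraic loops are allowed, and every link and every noise has its own rational transfer function. One obstruction is evident: a hidden subnetwork that can be absorbed into the noise of a single node. We prove that, for transfer functions of large enough order, it is the only one. Within the resulting class of networks, and outside a set of Lebesgue measure zero, the measured spectrum determines the hidden nodes, all links with their orientations, and all transfer functions up to the scale of each hidden node. If every hidden node has two disjoint paths to the measured nodes, order nine is enough whatever the size of the network. In particular, two sensors can determine arbitrarily large networks. We also give a consistent reconstruction procedure.

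## I. Introduction

Passive reconstruction of a dynamic network asks which processes influence which others, given only recordings of the network driven by its own noise.

When every node is measured, much is known. Strictly causal links can be recovered by Granger causality and Wiener filtering [1], [2], or by spectral factorization [3]. Dimovska and Materassi [4] allow direct feedthroughs, provided that there are no algebraic loops. They give each link and each noise its own rational transfer function. For almost all values of the coefficients, they recover the skeleton, the strictly causal links and some of the other orientations. In a related model, the generic spectrum identifies the Markov equivalence class of an acyclic graph [5].

With hidden nodes, the available guarantees need much more. Some assume a tree [6], or a sparse graph with few latent processes [7]. Others assume that the graph is known. Even with a known graph and a known excitation at every node, identifying links of unrestricted order takes at least as many sensors as the largest out-degree [8]. Under partial excitation, local identifiability does not imply global identifiability [9]. Arbitrary latent structures and cycles have been treated for static non-Gaussian models, where the answer is an equivalence class of graphs [10].

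In this article we keep the parameterization and the almost-everywhere standard of [4], and ask how much they determine when nodes are hidden. As a first contribution, we identify a graphical obstruction, called an *appendage*, that no choice of orders removes. As the main contribution, we prove that for large enough orders there is no other obstruction: the spectrum of the measured nodes determines the whole network. Finally, under a mild connectivity condition, we show that the required order is an absolute constant. It has long been known that prescribed orders can help identification in closed loop [11]. We are not aware of an earlier result that recovers a general unknown graph with hidden nodes from second-order statistics.

The proof reduces global uniqueness to the rank of a linear map on a slightly enlarged tangent space. This is similar in spirit to the passage from non-defectivity to identifiability for secant varieties [12], although the mechanism is different. Here the rank condition forces two networks with the same spectrum to be related frequency by frequency. Shrinking one residue at a time then matches their links.

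Section II introduces the model and the problem. Section III describes the ill-posed cases. Section IV defines spectral faithfulness and states the main theorems. Section V treats reconstruction from data. The longer proofs are in the Appendix.

## II. Background and Problem Statement

Fix a finite set $O$ of measured nodes. All graphs $G=(V,E)$ are directed, have no self-loops, and satisfy $V=O\sqcup L$, where $L$ is the set of hidden nodes. Paths are directed and may have length zero. We assume that every node has a path to $O$, since other nodes do not affect the data. The set $an(k)$ of ancestors of $k$ includes $k$.

**Definition 1 (Structure, LDIM).** A *structure* $S$ consists of a graph, a label single-headed or double-headed on each link, and an order for each link and each node. Each link $e=(i\to j)$ has a transfer function $H_e=H_{ji}$, and each node $k$ has a noise filter $F_k$. These have the form
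$$\frac{b_0+b_1z^{-1}+\dots+b_nz^{-n}}{1+a_1z^{-1}+\dots+a_nz^{-n}},$$
where $n$ is the assigned order. For a double-headed link, $b_0=0$ and $n\ge1$. The vector $\theta$ collects all free coefficients. Let $\Theta_S$ be the open set of real $\theta$ for which

- every $H_e$ is stable;
- every $F_k$ is stable, biproper and minimum phase;
- $I-H(z)$ is invertible for $1\le|z|\le\infty$.

Each $\theta\in\Theta_S$ defines a *Linear Dynamic Influence Model* (LDIM) $y=Hy+\mathrm{diag}(F_k)u$, where $u$ is white with identity covariance.

Write $A^*(z)=A(1/z)^T$ and $w=z+1/z$. Put
$$\phi_k=F_kF_k^*,\qquad T=(I-H)^{-1},\qquad \Sigma=T\,\mathrm{diag}(\phi_k)\,T^*.$$
Let $t_k=T_{Ok}$, a column, and $s_k=\Sigma_{kO}$, a row. The measured spectrum is
$$\Phi=\Sigma_{OO}=\sum_{k\in V}\phi_k\,t_kt_k^* .$$

**Definition 2 (Equivalence, genericity).** Two LDIMs are *equivalent* if, after relabeling hidden nodes, they have the same structure and
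$$H'_{ji}=g_jH_{ji}/g_i,\qquad F'_k=\pm g_kF_k$$
for nonzero real constants $g_k$ that equal $1$ on $O$. The number of essential parameters is $p(S)=\dim\Theta_S-|L|$. A vector $\theta$ is *generic* if its entries are algebraically independent over $\mathbb Q$.

Equivalent LDIMs have the same $\Phi$, and almost every $\theta$ is generic. In algebraic arguments we also allow complex $\theta$, with no stability requirement.

### Problem Statement: Reconstruction with Hidden Nodes

**Given the spectrum $\Phi$ of the measured nodes, determine the structure and the LDIM up to equivalence.**

### A. Channels and invariants

Let $E^*$ be a second copy of $E$. The *channels* are the elements of $\mathcal C=E\sqcup E^*\sqcup V$, and we put
$$x_e=H_e,\qquad x_{e^*}=H_e^*,\qquad x_k=\phi_k.$$
The entries of $T$, $\Sigma$ and $\Phi$ are rational functions of the $x_c$. If $\theta$ is generic and all orders are positive, the $x_c(z)$ are algebraically independent over $\mathbb Q(z)$, because their values at a general point can be varied freely. We then identify $\mathbb Q(x)$ with a subfield of $\mathbb C(z)$.

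Let $X_c=x_c\,\partial/\partial x_c$. For $k\in V$ and $e=(i\to j)$,
$$X_k\Phi=\phi_kt_kt_k^*,\qquad X_eT_{ak}=T_{aj}H_eT_{ik}.\tag{1}$$

**Definition 3 (Gauge vectors, invariants).** Let $\gamma,\tilde\gamma$ be vectors indexed by $V$ that vanish on $O$. Their *gauge vector* is indexed by $\mathcal C$. Its entries are $\gamma_j-\gamma_i$ at $e=(i\to j)$, $\tilde\gamma_j-\tilde\gamma_i$ at $e^*$, and $\gamma_k+\tilde\gamma_k$ at $k$. An *invariant* is a monomial $\prod x_c^{a_c}$ whose exponent $a\in\mathbb Z^{\mathcal C}$ is orthogonal to all gauge vectors. It is a *link invariant* if $a$ is supported in $E$.

Passing the hidden processes through arbitrary filters acts on the $x_c$ as a torus, and the invariants generate the field of functions fixed by this action. This field contains the entries of $\Phi$ and is stable under every $X_c$. A combination $\sum\lambda_cX_c$ vanishes on it exactly when $\lambda$ is a gauge vector.

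### B. Variations

Assume that all orders are positive. Let $\chi_e=1$ if $e$ is double-headed and $\chi_e=0$ otherwise. Let $a_e(z)$ be the denominator of $H_e$, of degree $n_e$. The function $\phi_k$ is rational in $w$, with a denominator $a_k(w)$ of degree $n_k$. At a generic $\theta$, the derivatives of $(H_e,\phi_k)$ with respect to $\theta$ span the complex vector space $U=\bigoplus U_e\oplus\bigoplus U_k$, where
$$U_e=\{P(z)/a_e^2:\deg P\le 2n_e-\chi_e\},\qquad U_k=\{P(w)/a_k^2:\deg P\le 2n_k\}.$$

The *enlarged tangent space* is $U^+=U+wU$. Its components are
$$U_e^+=\{P(z)/(za_e^2):\deg P\le 2n_e+2-\chi_e\},\qquad U_k^+=\{P(w)/a_k^2:\deg P\le 2n_k+1\}.\tag{2}$$

A variation $\xi=(\xi_e,\xi_k)$ defines a derivation $\delta_\xi:\mathbb Q(x)\to\mathbb C(z)$ by $x_e\mapsto\xi_e$, $x_{e^*}\mapsto\xi_e^*$ and $x_k\mapsto\xi_k$. Note that $\delta_{w\xi}=w\,\delta_\xi$.

For rational functions $g_k$ that vanish for $k\in O$, let $\Gamma(g)$ be the variation with components $(g_j-g_i)H_{ji}$ and $(g_k+g_k^*)\phi_k$. It kills every invariant. It lies in $U^+$ when all $g_k\in\mathrm{span}\{z^{-1},1,z\}$.

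## III. Ill-posedness of the reconstruction problem with hidden nodes

### A. Appendages and low orders

**Definition 4 (Appendage).** A nonempty set $W\subseteq L$ is an *appendage* at a node $v\notin W$ if every link leaving $W$ ends at $v$, and at least one of the sets $W$ and $W\cup\{v\}$ is entered by no link from outside.

**Proposition 3.1.** *Let $S$ have an appendage $W$ at $v$. There is a structure $\hat S$ on $G-W$ such that every LDIM in $\Theta_S$ has the measured spectrum of an LDIM in $\Theta_{\hat S}$. Whichever null sets are removed from $\Theta_S$ and $\Theta_{\hat S}$, two inequivalent LDIMs with the same measured spectrum remain, at least one of them in $\Theta_S$.*

*Proof.* Delete $W$. Replace the noise at $v$ by $F_vu_v+H_{vW}y_W$ if no link enters $W$, and by $y_v$ otherwise. The new noise is uncorrelated with the remaining ones and has a positive spectrum. Its order is at most the sum $\hat n$ of the orders of the nodes in $W\cup\{v\}$ and of the links meeting $W$. Give $v$ the order $\hat n$ in $\hat S$. The reduced network is stable because $H$ is block triangular.

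We obtain a semialgebraic map $\Theta_S\to\Theta_{\hat S}$ that preserves $\Phi$. Counting coefficients gives $\dim\Theta_S\ge\dim\Theta_{\hat S}+|W|$. Restrict the map to a nonempty open set on which it is smooth of constant rank and there are no pole-zero cancellations.

If the map is a submersion, preimages of null sets are null, and the claim follows. Otherwise its fibers have dimension greater than $|W|$. Equivalent points in one fiber differ only by signs, relabelings and scalings on $W$, so they form a set of dimension at most $|W|$. Fubini's theorem completes the proof. ∎

A graph with one sensor and $L\neq\emptyset$ always has the appendage $L$. The next two examples show that a condition on the orders is also needed.

**Example 3.2.** Consider $1\to h\to2$ with $h$ hidden and two single-headed links of order one. The spectrum depends only on $\phi_1$, $H_{2h}H_{h1}$ and $\psi+\phi_2$, where $\psi=H_{2h}H_{2h}^*\phi_h$. Exchange the zero $\mu$ of $H_{h1}$ with the zero $\nu$ of $H_{2h}$, and put
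$$\phi_2'=\phi_2+\psi(\mu),\qquad \phi_h'=\frac{\psi-\psi(\mu)}{H_{2h}'H_{2h}'^*}.$$
This preserves $\Phi$ and all orders. The new noise spectra are positive when $\mu$ is close to a general $\nu$. So identifiability fails on an open set.

**Example 3.3.** Let $O=\{1,2\}$. Take the paths $1\to a\to2$ and $1\to b\to2$, and add $r$ hidden sources, each with links to $a$ and $b$. There is no appendage. Let all links be single-headed and all orders equal $n$.

The sources contribute only one scalar function to $\Phi_{22}$. It has degree at most $3nr+2n$ in $w$, and $2n$ of its poles are fixed by the other links. So it has at most $6nr+2n+1$ degrees of freedom. The sources have $(6n+2)r$ essential parameters, and identifiability fails for $r>n$. Thus no single order works for all graphs without appendages.

### B. Graphs without appendages

The absence of appendages enters our proofs through the next two lemmas. The third lemma holds for every graph. All three are proved in Appendix A.

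**Lemma 3.4.** *Suppose that $G$ has no appendage. If $\gamma\ne0$, the gauge vector of $(\gamma,\tilde\gamma)$ has at least two nonzero entries in $E$, and similarly for $\tilde\gamma$ and $E^*$. If $(\gamma,\tilde\gamma)\ne0$, it has at least three nonzero entries in all.*

Consequently, the $X_c$ are nonzero and pairwise non-proportional on the invariants. Also, every link occurs in some link invariant.

**Lemma 3.5 (No splitting).** *Suppose that $G$ has no appendage, and let $J\subseteq E$. Assume that for all $e\in J$ and $d\in E\setminus J$, and for all nonzero entries $T_{ok},T_{o'k}$ with $o,o'\in O$,*
$$X_e(T_{ok}/T_{o'k})=0,\qquad X_eX_d\log T_{ok}=0.$$
*Then $J=\emptyset$.*

**Lemma 3.6.** *Let $b_k$, $k\in V$, lie in an extension field of $\mathbb Q(x)$. Suppose that $\sum_kb_k\,XT_{ok}=0$ for all $o\in O$ and all products $X$ of the $X_e$, $e\in E$, including the empty product. Then every $b_k$ is zero.*

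## IV. Spectral faithfulness

### A. Rigid structures

**Definition 5 (Rigid and regular structures).** A structure is *rigid* if, at a generic $\theta$, every $\xi\in U^+$ with $\delta_\xi\Phi=0$ kills all invariants. It is *regular* if it is rigid, has no appendage, and has all orders at least two.

Rigidity is a rank condition on explicit matrices over $\mathbb Q(\theta)$, so it does not depend on the choice of the generic point. The following two theorems give graphical conditions for it.

**Theorem 4.1 (Large orders).** *If $G$ has no appendage, there is an integer $n_0(G)$ such that every structure on $G$ with all orders at least $n_0(G)$ is regular.*

*Proof.* See Appendix B. ∎

Call a hidden node $h$ *funneled* if some node $v\ne h$ lies on every path from $an(h)$ to $O$. Every node of an appendage is funneled. A hidden node with two paths to $O$ that share only their first node is not funneled.

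**Theorem 4.2 (Bounded orders).** *Suppose that no hidden node is funneled. A structure is regular if every noise has order at least $3$, every link has order at least $4$, and every hidden node has an outgoing link of order at least $9$.*

*Proof.* See Appendix C. ∎

### B. Spectrally unfaithful LDIMs and their Lebesgue measure

**Theorem 4.3 (Exact reconstruction).** *Let $S$ and $S'$ be regular structures with the same measured set. If generic $\theta\in\Theta_S$ and generic $\theta'\in\Theta_{S'}$ have the same measured spectrum, then the two LDIMs are equivalent.*

*Proof.* See Appendix D. ∎

The two structures are not assumed to have the same number of nodes, the same links or the same orders. We now replace algebraic independence by a condition that holds on an open dense set.

**Definition 6 (Spectral faithfulness).** An LDIM with a regular structure $S$ is *spectrally faithful* if it is equivalent to every LDIM, generic or not, that has the same measured spectrum and a regular structure $S'$ with $p(S')\le p(S)$.

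Two spectrally faithful LDIMs with the same measured spectrum are therefore equivalent.

**Theorem 4.4 (Zero-measure set).** *For every regular $S$, all generic $\theta\in\Theta_S$ are spectrally faithful. The spectrally unfaithful parameters lie in the zero set of a nonzero polynomial, and so have Lebesgue measure zero.*

*Proof.* Let $\theta$ be generic. By rigidity, a derivation of $\mathbb Q(\theta)$ that kills the coefficients of $\Phi$ also kills those of every invariant. The latter generate a field of transcendence degree $p(S)$, as shown in Step 2 of Appendix D. Hence so do the coefficients of $\Phi$.

Let $\theta'\in\Theta_{S'}$ have the same spectrum, with $S'$ regular and $p(S')\le p(S)$. Rescale so that $F'_k(\infty)=1$ for hidden $k$. The other $p(S')$ coordinates generate a field containing the coefficients of $\Phi$, so they are algebraically independent. Rescaling the hidden nodes by further independent real numbers makes $\theta'$ generic, and Theorem 4.3 applies.

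Only finitely many structures have $p(S')\le p(S)$. By the Tarski–Seidenberg theorem, the unfaithful set is semialgebraic. It contains no generic point, so it has empty interior and lies in a hypersurface [13]. ∎

Together with Proposition 3.1, this gives a dichotomy. A graph with an appendage cannot be reconstructed almost everywhere at any order. All graphs without appendages can be, simultaneously, once each has orders at least $n_0(G)$.

**Example 4.5.** Take any 2-connected undirected graph, such as a ring, a grid or a complete graph. Replace each edge by two opposite links, and measure any two nodes. No hidden node is funneled. At order nine, one $2\times2$ spectrum therefore determines almost every such network among all regular networks with no more parameters. For the complete graph, the criterion of [8] for unrestricted orders requires at least $|V|-1$ sensors.

**Example 4.6.** If all nodes are measured, the graph condition is vacuous. With links of order at least four and noises of order at least three, every orientation is determined. This includes the links that collider rules leave undirected and the links on algebraic loops.

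## V. Reconstruction from data

Let $R_\theta(\tau)$ be the covariance of the measured processes at lag $\tau$. Given $N$ samples, proceed as follows.

1. Compute the sample covariances $\hat R(\tau)$, with $\hat R(\tau)=0$ for $\tau\ge N$.
2. List the regular structures, up to relabeling of hidden nodes, in a fixed order of nondecreasing $p(S)$.
3. Among the first $N$ structures, return the first one for which
$$\inf_{\theta\in\Theta_S}\ \sum_{\tau\ge0}2^{-\tau}\min\{1,\|R_\theta(\tau)-\hat R(\tau)\|\}\le N^{-1/4}.$$

**Proposition 5.1.** *Let $S$ be regular and let $u$ be Gaussian. For almost every $\theta\in\Theta_S$, the procedure returns $S$ with probability tending to one.*

*Proof.* Let $\theta$ be generic. The covariances decay exponentially, so $\mathbb E\|\hat R(\tau)-R_\theta(\tau)\|=O(N^{-1/2})$ uniformly in $\tau$. Hence $S$ passes the test with probability tending to one.

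Let $S'$ be one of the finitely many structures that precede $S$. The covariance sequences of both structures satisfy linear recurrences of bounded order. So a fixed finite set of lags determines the spectrum within $\Theta_S\cup\Theta_{S'}$.

Let $Y$ be the set of these lag vectors for $S'$. It is semialgebraic over $\mathbb Q$ and has dimension at most $p(S)$. Thus $\overline Y\setminus Y$ has dimension less than $p(S)$ [13]. The true lag vector is not in $Y$, by Theorem 4.4. It is not in $\overline Y\setminus Y$ either: the coefficients of $\Phi$ are algebraic over it, so it has transcendence degree at least $p(S)$. It therefore has positive distance from $Y$, and $S'$ is rejected with probability tending to one. ∎

## VI. Conclusion

When links and noises have separate rational dynamics of large enough order, appendages are the only obstruction to reconstructing a network from partial, passive measurements. Hidden nodes, feedback loops and direct feedthroughs cause no further ambiguity outside a null set.

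The uniqueness holds among regular structures. The threshold $n_0(G)$ is not explicit, and the constants in Theorem 4.2 are not claimed to be optimal. The procedure of Section V establishes consistency only. Efficient algorithms and finite-sample guarantees remain open.

## VII. Appendix

### A. Proofs of Lemmas 3.4–3.6

*Proof of Lemma 3.4.* Let $W$ be a nonempty level set of $\gamma$ with a nonzero value. Then $W\subseteq L$, and every link between $W$ and its complement has a nonzero entry. Some link leaves $W$. If it were the only link between the two sets, $W$ would be an appendage. The same argument applies to $\tilde\gamma$. If both vectors are nonzero, there are at least four nonzero entries. If only one is, there is also a nonzero entry in $V$. ∎

*Proof of Lemma 3.5.* Split the link variables as $(x_J,x')$, and let $(y_J,y')$ be a second copy. By hypothesis, $T_{ok}(x_J,x')/T_{ok}(y_J,x')$ depends on neither $o$ nor $x'$. Hence
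$$T_{ok}(x_J,x')\,T_{o'k}(y_J,y')=T_{ok}(y_J,x')\,T_{o'k}(x_J,y').$$
The power series $T_{ok}$ is the sum of the monomials of all walks from $k$ to $o$. Comparing monomials gives an exchange property. If $\omega,\omega'$ are walks from $k$ to $O$, there is a walk with the endpoints of $\omega$ whose links outside $J$ are those of $\omega$ and whose links in $J$ are those of $\omega'$, with multiplicity.

Suppose that $J\neq\emptyset$. Take a walk to $O$ that uses $J$, and let $v$ be the head of its last link in $J$. For a walk from $k$ to $O$, let $b(k)$ be the number of times it enters $v$ along $J$, minus the number of times it leaves $v$ along $J$. By the exchange property, $b(k)$ does not depend on the walk.

We have $b=0$ on $O\cup\{v\}$. The function $b$ is constant along every link except the $J$-links at $v$, whose other endpoints have $b=1$. So $W=\{k:b(k)=1\}$ is a nonempty set of hidden nodes, and the links between $W$ and its complement are exactly the $J$-links at $v$. As $W$ is not an appendage, some link goes from $v$ to $W$. Since $W$ can be left only through $v$, this link lies on a cycle through $v$.

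Suppose that a walk $\omega$ from some $k\in an(v)$ to $O$ avoids $v$. Let $\omega'$ be a walk from $k$ to $O$ that goes around the cycle. The exchanged walk visits $v$, does not end there, and uses only $J$-links at $v$. After its last visit to $v$ it enters $W$ and cannot leave, which is impossible.

So every walk from $an(v)$ to $O$ meets $v$. Then $an(v)\setminus\{v\}$ is nonempty, consists of hidden nodes, and has no link to a node outside $an(v)$. It is an appendage, a contradiction. ∎

*Proof of Lemma 3.6.* The monomial of a walk and its last node determine its first node. So the $t_k$ are linearly independent over $\mathbb Q$. The space of solutions $b$ with entries in $\mathbb Q(x_e:e\in E)$ is stable under every $X_e$. A nonzero solution of minimal support, scaled to have an entry $1$, would be killed by every $X_e$. It would then have entries in $\mathbb Q$, which is impossible. Hence the linear system has full column rank, over this field and over every extension. ∎

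### B. Proof of Theorem 4.1

Fix $G$ and one of the finitely many labelings of its links. All orders are positive. For a finite set $\mathcal F\subset\mathbb Q(x)$ containing the entries of $\Phi$, let
$$\mathcal N(\mathcal F,S)=\{\xi\in U^+:\delta_\xi f=0\text{ for all }f\in\mathcal F\}$$
at a generic parameter. At a special parameter where these equations are defined, the dimension of the solution space can only be larger.

**Lemma 7.1 (Adding a pole).** *Let $S_c$ arise from $S$ by raising the order of $c\in E\cup V$ by one. Then $\dim\mathcal N(\mathcal F,S_c)\le\dim\mathcal N(\mathcal F,S)$. If equality holds, every $\xi\in\mathcal N(\mathcal F,S)$ kills $X_cf/X_ch$ for all $f,h\in\mathcal F$ with $X_ch\ne0$.*

*Proof.* Add $r\psi$ to $x_c$, where $\psi=1/(z-q)$ for a link and $\psi=1/(w-q-1/q)$ for a node. Here $q$ is any point outside a suitable finite set. By (2) and partial fractions, for $r\neq0$ the new variations are $\xi+r(A\psi+B\,\partial_q\psi)$, with $\xi\in U^+$ and $A,B\in\mathbb C$, the added term being in component $c$.

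Write $\partial_c=\partial/\partial x_c$. On a small circle around $q$,
$$\delta f=(\text{holomorphic inside})+r\big[\psi\,\delta_\xi(\partial_cf)+(A\psi+B\,\partial_q\psi)\,\partial_cf\big]+O(r^2).$$
Consider the values of $\delta f$ at fixed general points and the integrals $r^{-1}\oint(z-q)^m\delta f\,dz$, $m=0,1$. These are linear forms in $(\xi,A,B)$ that are holomorphic at $r=0$. For $r\ne0$ they vanish on the new kernel.

Some $\partial_cf(q)$ is nonzero, because $\Phi$ depends on $x_c$. So at $r=0$ the vanishing of the forms means
$$\xi\in\mathcal N(\mathcal F,S),\qquad B=0,\qquad \delta_\xi(\partial_cf)(q)=-A\,\partial_cf(q)\quad(f\in\mathcal F).$$
Thus $\xi$ determines $A$, and $\delta_\xi(X_cf/X_ch)$ vanishes at $q$. Upper semicontinuity of the kernel dimension gives the inequality. If some $\delta_\xi(X_cf/X_ch)$ with $\xi\in\mathcal N(\mathcal F,S)$ is not identically zero, choose $q$ outside its zeros. The inequality is then strict. ∎

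By the lemma, $\dim\mathcal N(\Phi,S)$ is constant once all orders are large. Let $\mathcal I$ be the set of $f\in\mathbb Q(x)$ that are killed by $\mathcal N(\Phi,S)$ for all sufficiently large orders. It is a field containing the entries of $\Phi$. Applying the lemma to $\mathcal F=\Phi\cup\{f,h\}$ gives
$$f,h\in\mathcal I,\quad c\in E\cup V,\quad X_ch\ne0\ \Longrightarrow\ X_cf/X_ch\in\mathcal I.\tag{3}$$

*Step 1: every link is detected.* Let $\mathcal I_E=\mathcal I\cap\mathbb Q(x_e:e\in E)$. By (1) and (3), if $T_{o'k}\neq0$ then
$$T_{ok}/T_{o'k}=X_k\Phi_{oo'}/X_k\Phi_{o'o'}\in\mathcal I_E.\tag{4}$$
Let $J$ be the set of links $e$ with $X_e\mathcal I_E=0$. For a link $d\notin J$, choose $h\in\mathcal I_E$ with $X_dh\ne0$. Using (3) twice, for $T_{ok}\ne0$,
$$\frac{X_d\log T_{ok}}{X_dh}=\frac{X_k(X_d\Phi_{oo}/X_dh)}{X_k\Phi_{oo}}\in\mathcal I_E.\tag{5}$$
If $e\in J$, then $X_e$ kills (4) and (5), and $X_eX_dh=X_dX_eh=0$. So $X_eX_d\log T_{ok}=0$. Lemma 3.5 gives $J=\emptyset$.

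*Step 2: the links.* Let $i$ be hidden. Choose a link $d=(i\to j)$ and a node $o\in O$ reachable from $j$. For $k\in an(i)$, dividing (5) by its instance $k=i$ gives
$$\frac{T_{ik}T_{oi}}{T_{ok}T_{ii}}\in\mathcal I.\tag{6}$$

For large orders, let $\xi\in\mathcal N(\Phi,S)$. By (4) and (6), $\delta_\xi T=\beta T+T\alpha$ for diagonal matrices $\alpha,\beta$, with $\beta=0$ on $O$. Hence
$$\delta_\xi H=(I-H)\beta+\alpha(I-H).$$
The diagonal gives $\alpha=-\beta$, so $\xi_{ji}=(\beta_j-\beta_i)H_{ji}$. Thus every link invariant lies in $\mathcal I$.

*Step 3: the noises.* Each link $e$ occurs in a link invariant $h$, and $X_eh$ is a nonzero integer multiple of $h$. By (3), $X_e\mathcal I\subseteq\mathcal I$. So $X\Phi$ has entries in $\mathcal I$ for every product $X$ of the $X_e$, $e\in E$.

Finitely many products already give full rank in Lemma 3.6. For large orders, $\hat\xi=\xi-\Gamma(\beta)$ kills the corresponding matrices $X\Phi$. As $\hat\xi$ has no link components,
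$$\sum_k\hat\xi_k\,T_{o'k}^*\,XT_{ok}=0\qquad(o,o'\in O).$$
Lemma 3.6 gives $\hat\xi=0$. So $\xi=\Gamma(\beta)$ kills all invariants. ∎

### C. Proof of Theorem 4.2

The variations $\Gamma(g)$ with $g_k\in\mathrm{span}\{z^{-1},1,z\}$ form a subspace of $\mathcal N(\Phi,S)$ of dimension $3|L|$. By Lemma 7.1, it suffices to find one complex parameter value, with positive orders not exceeding those of $S$, at which the kernel has dimension at most $3|L|$. We may replace $U^+$ by $w^{-1}U^+$.

*Step 1: a property of static networks.* Let the $H_e$ and $\phi_k$ be generic constants. We claim that
$$s_i\text{ and }t_l^*\text{ are linearly independent whenever }l\text{ has a parent.}\tag{7}$$

Suppose not. Since $s_i=\sum_{k\in an(i)}T_{ik}\phi_kt_k^*$, the columns $t_k$ with $k\in A=an(i)\cup\{l\}$ are then all proportional. The generic rank of $T_{OA}$ is the maximum number of vertex-disjoint paths from $A$ to $O$ [14], [8]. By Menger's theorem, one node $v$ meets all paths from $A$ to $O$.

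Any node in $an(i)\setminus\{v\}$ would be hidden and funneled. So $i=v$, and $i$ has no parent. Then $l\ne i$, and a path from $l$ to $O$ passes through $i$, a contradiction.

*Step 2: a family of networks.* Let $\Lambda=w^{-1}\mathrm{span}\{z^{-1},1,z\}$. This space is stable under $*$. Its elements are finite at $0$ and $\infty$, and a nonzero element has at most two zeros.

Order the nodes by nonincreasing distance to $O$, and call links forward or backward accordingly. Every node $j$ has a forward path to some $o(j)\in O$. For hidden $j$, let $j\to l(j)$ be a link of order at least nine.

Assign three *noise sites* to each node and three *link sites* to each hidden node. The sites are generic points $z_b\in\mathbb C$. Start with $H_e=P_e\in\Lambda$ and $\phi_k=P_k=P_k^*\in\Lambda$, and add the following terms.

- Let $\psi_b=\varepsilon\rho_b/(z-z_b-\varepsilon\eta_b)$. For a noise site of $j$, add $\psi_b+\psi_b^*$ to $\phi_j$. For a link site of $j$, add $\psi_b^*$ to the link $j\to l(j)$.
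- A *probe* at the site $z_b$ is a term $\varepsilon^2\rho_a/(z-z_b-\varepsilon\eta_a)$ with its own parameters. Give each link $i\to j$ one probe at each of three sites. Use the noise sites of $j$ if $j$ is measured or if the link is the forward member of a two-cycle. Otherwise use the link sites of $j$.
- Give $j\to l(j)$ two further probes, at two of the link sites of $j$.

Finally, divide each double-headed link by $1-\varepsilon\kappa_ez$.

We differentiate with respect to $(P,\rho,\eta,\kappa)$ at a general point where all $P$ are constant and the $P_e$ are small. For small $\varepsilon\ne0$, this point has noise orders $3$. Its link orders are between $3$ and $9$ on the links $j\to l(j)$, and $3$ or $4$ elsewhere. By (2) and partial fractions, the derivative is an isomorphism onto $w^{-1}U^+$.

The following functions of the parameters are holomorphic at $\varepsilon=0$, for fixed general $z$ and $\zeta$:

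- (a) $\Phi(z)$;
- (b) $\Phi(z_b+\varepsilon\zeta)$;
- (c) $\varepsilon^{-1}\oint\zeta^m\,\Phi(z_b+\varepsilon\zeta)\,d\zeta$ for $m=0,1$, around the position $\eta_a$ of a probe at $z_b$;
- (d) $\Phi(\zeta/\varepsilon)$.

For (c), note that without this probe the integrand is holomorphic inside the contour, and that the probe is $O(\varepsilon)$ on the contour. By semicontinuity, it suffices to show that at $\varepsilon=0$ the variations $\delta$ killing (a)–(d) form a space of dimension at most $3|L|$.

From now on $T,\Sigma,t_k,s_k$ refer to the network $P$ alone. They are constant, and their variations have entries in $\Lambda$. By (a), $\delta\Sigma_{OO}=0$.

*Step 3: the sites.* At a site of $j$, in the limit $\varepsilon=0$, just one channel depends on $\zeta$. A rank-one update shows that the row $s_i$ becomes
$$s_i+r_i\,m(\zeta)\,t_l^*.$$
At a noise site, $r_i=T_{ij}$, $l=j$ and $m=\rho_b/(\zeta-\eta_b)$. At a link site, $r_i=\Sigma_{ij}$, $l=l(j)$ and $m=\rho_b/(\zeta-\eta_b-\rho_b(T_{jl})^*)$. All functions of $z$ are evaluated at $z_b$.

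By (a) and (b), $\delta(r_O\,m\,t_l^*)=0$. So there is a scalar $\vartheta$ with
$$\delta r_O=\vartheta r_O,\qquad\delta(mt_l^*)=-\vartheta\, mt_l^*.\tag{8}$$
At the three link sites of a hidden node $j$ we have $r_O=s_j^*$. Hence $\delta s_j=\beta_js_j$ identically for some $\beta_j\in\Lambda$, and $\vartheta=\beta_j^*(z_b)$ at those sites. For measured $j$, the identity holds with $\beta_j=0$.

Consider a probe on a link $i\to k$. Up to the factor $2\pi\sqrt{-1}$, the limits of its two integrals (c) are
$$\rho_a\,t_k\big(s_i+r_im(\eta_a)t_l^*\big)$$
and $\eta_a$ times this matrix. So $\delta\eta_a=0$, and the variation of the row in parentheses is proportional to that row. By (8), this variation is $\beta_is_i+(\delta r_i-\vartheta r_i)m(\eta_a)t_l^*$. The node $l$ has a parent, so (7) gives
$$\delta r_i=(\beta_i+\vartheta)r_i\quad\text{at }z_b.\tag{9}$$

*Step 4: the variation of $P$.* Let $\hat\delta$ be the variation $\delta P-\Gamma(\beta)$ of the network $P$. Then, identically in $z$,

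- $\hat\delta\Sigma_{ij}=0$ whenever $i=j$ or $i,j$ are adjacent;
- $\hat\delta(T_{ij}/T_{o(j)j})=0$ whenever $i\to j$ is the forward member of a two-cycle.

Indeed, the first equation follows from $\hat\delta s_k=0$ when $i$ or $j$ is measured. In the other cases the left sides lie in $\Lambda$, and (9) supplies three zeros. For $\hat\delta\Sigma_{jj}$ it supplies two zeros, and symmetry under $*$ supplies two more.

With their conjugates, these are $2|E|+|V|$ linear equations with constant coefficients in the $2|E|+|V|$ unknowns $\hat\delta x_c$. This system is nonsingular for general $P$. To see this, set the backward gains to zero. The equations of the second kind become $\hat\delta T_{ij}=0$. As the forward gains tend to zero, the system tends to
$$\hat\delta\phi_i=0,\qquad \phi_j\,\hat\delta H_{ij}+\phi_i\,(\hat\delta H_{ji})^*=0,$$
together with $\hat\delta H_{ij}=0$ for each backward member of a two-cycle, and the conjugate equations. This limit is nonsingular. Hence $\delta P=\Gamma(\beta)$, which ranges over a space of dimension $3|L|$.

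*Step 5: the other parameters.* It remains to show that $\delta P=0$ forces $\delta=0$. In that case (8) gives $\delta m=0$, so $\delta\rho_b=\delta\eta_b=0$. Then (c) gives $\delta\rho_a=\delta\eta_a=0$.

In the limit of (d), $x_e=P_e/(1-\kappa_e\zeta)$ for double-headed $e$, and all other channels are constant. For such a link $e=(i\to j)$, let the superscript $0$ mean that $x_e$ is set to zero, with $x_{e^*}$ unchanged. The limit equals
$$\Phi^0+\frac{P_e\,t_j^0s_i^0}{1-\kappa_e\zeta-P_eT^0_{ij}}.$$
Here $t_j^0\ne0$, since a path from $j$ does not use $e$, and $s_i^0\neq0$, since it contains the term $T_{ii}^0\phi_it_i^*$. Neither depends on $\kappa_e$.

For small gains, the denominator has a simple zero $\zeta_e$ near $1/\kappa_e$, and the map $(\kappa_e)\mapsto(\zeta_e)$ has an invertible Jacobian. For general parameters, $\zeta_e$ is a pole of the limit. A variation that kills (d) does not move these poles, so $\delta\kappa=0$. ∎

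### D. Proof of Theorem 4.3

Primes refer to the second network. Let $\mathbb E\subset\mathbb C(z)$ be the field of elements algebraic over $\mathbb Q(z,\text{invariants})$. Each $X_c$ extends uniquely to a derivation of $\mathbb E$ that kills $z$, and these extensions commute.

*Step 1: $\mathbb E=\mathbb E'$.* A derivation $D:\mathbb Q(\theta,\theta')\to\mathbb C$ acts on the coefficients of rational functions. It induces variations $\xi(D)\in U$ and $\xi'(D)\in U'$. Both maps are onto, by genericity.

Fix $z_0\notin\{0,\pm1\}$ that is not a zero or pole of any channel of either network, and put $w_0=z_0+1/z_0$. Suppose that $(Df)(z_0)=0$ for every invariant $f$. Then the values $(Dx_c/x_c)(z_0)$ form the gauge vector of some $(\gamma,\tilde\gamma)$. Choose $g_k\in\mathrm{span}\{1,z\}$ with $g_k(z_0)=\gamma_k$ and $g_k(1/z_0)=\tilde\gamma_k$.

The variation $\xi(D)-\Gamma(g)\in U^+$ vanishes at $z_0$ and $1/z_0$. By (2), it lies in $(w-w_0)U$, so it equals $(w-w_0)\xi(D_1)$ for some $D_1$. Consequently
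$$D\Phi=(w-w_0)D_1\Phi.$$
This identity involves only the common spectrum. It says that $\xi'(D)-(w-w_0)\xi'(D_1)\in U'^+$ kills $\Phi$. By rigidity of $S'$, we have $Df'=(w-w_0)D_1f'$ for every invariant $f'$. So $(Df')(z_0)=0$.

Thus adjoining $f'$ to a basis of the invariants does not raise the rank of their Jacobian matrix over $\mathbb Q(z)$. By the Jacobian criterion, $f'\in\mathbb E$. By symmetry, $\mathbb E=\mathbb E'$.

*Step 2: counting coefficients.* Call the finite zeros and poles of the $H_e$ and $F_k$ *marks*. The marks and the $|E|+|V|$ gains are algebraically independent. In particular, the marks and their reciprocals are nonzero and pairwise distinct, and
$$p(S)=\#\text{marks}+|E|+|O|.$$

Every channel occurs in an invariant, so every mark is a zero or pole of an invariant. The invariants with $f=f^*$ form a lattice of rank $|E|+|O|$, and a basis of it gives as many independent monomials in the gains. So the coefficients of the invariants generate a field of transcendence degree at least $p(S)$. It is exactly $p(S)$, because invariants do not change when hidden nodes are rescaled.

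If $K\subset\mathbb C$ is algebraically closed, then $K(z)$ is algebraically closed in $\mathbb C(z)$. Hence two subfields of $\mathbb C(z)$ that contain $z$ and are algebraic over each other have coefficient fields with the same algebraic closure. By Step 1, $p(S)=p(S')=:p$. Also $\mathbb E\subset K(z)$, where $K$ is now the algebraic closure of $\mathbb Q(\theta)$.

*Step 3: matching the channels.* We show that there is a bijection $\sigma:\mathcal C\to\mathcal C'$ with $\sigma(V)=V'$ and
$$X_c=\lambda_cX'_{\sigma(c)},\qquad\lambda_c\in\mathbb E\setminus\{0\}.\tag{10}$$

Fix $c\in E\cup V$. Use partial fractions as coordinates, and single out one term of $x_c$, namely $r/(z-q)$ or $r/(w-q-1/q)$. Let $K_1$ be the algebraic closure of the field generated by the coordinates other than $r$ and $q$. Let $K_0$ be the algebraic closure of $K_1(q)$. Extend the $r$-adic valuation of $K_0(r)$ to $K$, and then to $K(z)$ by the Gauss valuation. The residue field is $K_0(z)$. Reduction, written with a bar, amounts to letting $r\to0$.

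The $\bar x_d$ are the channels of a generic network with one order lowered by one, and its orders are still positive. So they are algebraically independent over $\mathbb Q(z)$. The valuation is therefore trivial on the field $\mathbb A\supset\mathbb E$ of elements of $K(z)$ that are algebraic over $\mathbb Q(z,x)$. Reduction is thus a field embedding of $\mathbb A$.

Apply the observations of Step 2 to the reduced fields. The reductions $\bar f'$ of the invariants of the second network lie in $K_1(z)$, and their coefficients generate a field of transcendence degree $p-2$.

Call a mark of the second network *trapped* if it reduces to $q$ or $1/q$. We claim that at most two marks are trapped. Let $K_2$ be the algebraic closure of the field generated by

- those reductions of marks of the second network that lie in $K_1$, and
- the leading coefficients of the reductions of a basis of the invariants with $f'=f'^*$.

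Since $q\notin K_1$, its transcendence degree is at most $p$ minus the number of trapped marks. All finite zeros and poles of every $\bar f'$ lie in $K_2$. So $\bar f'\bar f'^*\in K_2(z)$. The function $h=\bar f'/\bar f'^*$ satisfies $hh^*=1$, so its zeros and poles determine it up to sign, and $h\in K_2(z)$. Hence $\bar f'\in K_2(z)$. Thus $K_2$ has transcendence degree at least $p-2$, which proves the claim.

Each trapped mark gives exactly one zero or pole, of exactly one channel, that reduces to $q$. Let $\nu_d$ be the number of such zeros of $x'_d$ minus the number of such poles. No $\bar f'$ has a zero or pole at $q$, so $\nu$ is a gauge vector. It has at most two nonzero entries, so $\nu=0$ by Lemma 3.4. Therefore the trapped marks, if any, give a zero and a pole of one and the same channel. Call that channel $\sigma(c)$, choosing it arbitrarily if there are none. An invariant $f'$ that does not involve $x'_{\sigma(c)}$ has no zero or pole reducing to $q$.

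Now substitute $z=q+r\zeta$ and use the Gauss valuation in $\zeta$. Then $z$ reduces to $q$, and $x_d$ reduces to $\bar x_d(q)$ for $d\ne c$. The channel $x_c$ reduces to $\bar x_c(q)+C/\zeta$ with $C\ne0$. These reductions are algebraically independent over $\mathbb Q$, so we obtain an embedding $\mathbb A\to K_0(\zeta)$. It carries $X_c$ to a nonzero multiple of $d/d\zeta$, because it does so on $\mathbb Q(z,x)$.

If $y\in K$ does not reduce to $q$, then $(z-y)/(q-y)$ reduces to $1$. So an invariant $f'$ not involving $x'_{\sigma(c)}$ is sent to a constant, and $X_cf'=0$. The field $\mathbb E$ has transcendence degree one over the field generated by $z$ and these invariants. Both $X_c$ and $X'_{\sigma(c)}$ are nonzero and kill that field, so they are proportional.

Conjugation by $*$ gives (10) on $E^*$. By Lemma 3.4, $\sigma$ is uniquely determined and injective, and it commutes with $*$. Exchanging the networks gives its inverse. The channels fixed by $*$ are the nodes, so $\sigma(V)=V'$.

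*Step 4: noises and time direction.* Rename the nodes of the second network so that $\sigma(k)=k$. Write $\pi(o)$ for the new name of its measured node $o$. For $c\neq d$,
$$0=[X_c,X_d]=(X_c\lambda_d)X'_{\sigma(d)}-(X_d\lambda_c)X'_{\sigma(c)},$$
so $X_d\lambda_c=0$. Since $\Phi=\sum_kX_k\Phi=\sum_kX'_k\Phi$, we have
$$\sum_k(1-\lambda_k^{-1})\,\phi_kt_kt_k^*=0.$$
Apply products of the $X_e$, $e\in E$, and use Lemma 3.6. This gives $\lambda_k=1$, and so
$$\phi_kt_kt_k^*=\phi'_kt'_kt_k'^*.\tag{11}$$
Hence $t'_k=\alpha_kt_k$ and $\phi_k=\alpha_k\alpha_k^*\phi'_k$ for nonzero rational functions $\alpha_k$.

Let $J=\{e\in E:\sigma(e)\in E'^*\}$, and take $e\in J$ and $d\in E\setminus J$. The ratio $T_{ok}/T_{o'k}$ is also a ratio of entries of $t'_k$, so $X_e$ kills it. Next apply $X_eX_d\log$ to a nonzero diagonal entry of (11). The left side gives $X_eX_d\log T_{ok}$. The right side gives zero, because $X_eX_d=\lambda_e\lambda_dX'_{\sigma(e)}X'_{\sigma(d)}$ and the two variables occur in different factors. By Lemma 3.5, $J=\emptyset$. Thus $\sigma(E)=E'$.

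*Step 5: the graph.* Let $e=(i\to j)$ and $\sigma(e)=(i'\to j')$. Applying (10) to (11) and using (1) gives, for every $k$,
$$t_jH_e\,T_{ik}\alpha_k=\lambda_e\,t'_{j'}H'_{\sigma(e)}\,T'_{i'k}.$$
So row $i$ of $T\,\mathrm{diag}(\alpha)$ is proportional to a row of $T'$. This covers all hidden $i$, since they have outgoing links. For $o\in O$, row $o$ equals row $\pi(o)$ of $T'$. As both matrices are invertible, $\pi$ extends to a permutation of $V$ with
$$T'_{\pi(i)k}=\beta_iT_{ik}\alpha_k,\qquad\beta=1\text{ on }O.$$
A permutation ambiguity of this kind is familiar from cyclic non-Gaussian models [15]. We show that here $\pi$ is the identity.

Put $M=I-H$, $m_k=M_{k,\pi^{-1}(k)}$ and $g_k=\beta_{\pi^{-1}(k)}$. Inverting, and using $M'_{kk}=1$, we get $\alpha_k=m_k/g_k$ and
$$M'_{k,\pi(i)}=\frac{g_k}{g_{\pi(i)}}\,\frac{M_{ki}}{m_k},\qquad\phi'_k=g_kg_k^*\,\frac{\phi_k}{m_km_k^*}.\tag{12}$$
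The factors $g_k$ equal $1$ on $\pi(O)$, so they cancel in the invariants of the second network.

Suppose that $j=\pi(i)\ne i$. Then $m_j=-H_e$ for a link $e=(i\to j)$, and (12) gives
$$X_e=-X'_j-\sum_{d\in E'\text{ entering }j}X'_d.$$
Comparing with (10), the coefficients of $X'_j+\sum_dX'_d+\lambda_eX'_{\sigma(e)}$ form a gauge vector of the second network. It vanishes on $E'^*$, so $\tilde\gamma=0$ and $\gamma$ is the indicator of $j$. Hence, in the second network, $j$ is hidden and has exactly one outgoing link.

By (12), $M'_{ij}\neq0$, so this link goes to $i$, which is also moved by $\pi$. The moved nodes therefore have no path to a measured node of the second network. This is a contradiction, so $\pi$ is the identity.

*Step 6: the scalings are constant.* Now (12) reads
$$H'_{ji}=g_jH_{ji}/g_i,\qquad\phi'_k=g_kg_k^*\phi_k,\qquad g=1\text{ on }O.$$
In particular, the graphs coincide.

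For $y\in\mathbb C\setminus\{0\}$, the numbers $\mathrm{ord}_y\,x'_c-\mathrm{ord}_y\,x_c$ form the gauge vector of $(\mathrm{ord}_y\,g,\mathrm{ord}_y\,g^*)$. In each network, at most one channel has a zero or pole at $y$. By Lemma 3.4, $\mathrm{ord}_y\,g=0$.

No $H_e$ or $H'_e$ has a zero or pole at $0$. So $\mathrm{ord}_0\,g$ is constant along links, and it vanishes because it vanishes on $O$. Each $g_k$ is therefore a nonzero constant, and it is real because $H$ and $H'$ are.

At generic parameters, the transfer functions determine their orders and labels. Uniqueness of minimum-phase factors gives $F'_k=\pm g_kF_k$. The two LDIMs are equivalent. ∎
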